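# THE LEAST ORDER OF THE UNIFORM CONVERGENCE CONDITION FOR ACCRETIVE OPERATORS IN $L^p$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $A$ be an $m$-accretive operator in $L^p(0,1)$, $1<p<\infty$, $p\ne2$. Suppose that $A^{-1}0$ is a proper affine subspace which meets the interior of the domain of $A$. We determine, in terms of $A^{-1}0$, the least order for which $A$ can satisfy the uniform convergence condition of Nevanlinna and Reich. This order is $1/2$, $(p+2)/(2p+2)$ or $1$, and it is always attained. The middle value occurs, for example, when $A^{-1}0$ is a line. We also obtain sharp lower bounds, in terms of the worst initial point in a small ball, for the semigroup generated by $-A$ and for the implicit scheme. For arbitrary zero sets contained in the interior of the domain, the order $1/2$ is possible exactly for order intervals.

## 1. Introduction

In extending a strong convergence theorem of Pazy [12] to Banach spaces, Nevanlinna and Reich [11] introduced the uniform convergence condition of order $\gamma$. Their fastest rates correspond to $\gamma<1$: the semigroup reaches a zero of its generator in finite time, and the implicit scheme converges superlinearly. In Hilbert space the shape of the zero set places no restriction on these rates, since the subdifferential of the distance to any closed convex set is everywhere defined and has order $1/2$. Our purpose is to show that in $L^p$, $p\ne 2$, there is such a restriction, and to find it exactly for affine zero sets.

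Suppose, for instance, that the zeros of an $m$-accretive operator $A$ are the constant functions, and that $0$ is an interior point of its domain. Then the order of $A$ is at least
$$\frac{p+2}{2p+2}.$$
For small $\varepsilon$, some trajectory starting within $\varepsilon$ of the origin needs a time at least $c\varepsilon^{p/(p+1)}$ to reach the constants. No local one-step estimate for the implicit scheme can have order greater than $p+1$. A single operator attains all three bounds. Note that the least order tends to $2/3$, and not to $1/2$, as $p\to2$.

Section 2 divides the affine zero sets into three classes. Section 3 contains a displacement estimate for nonexpansive mappings, from which the lower bounds are derived in Section 4. The extremal operators are constructed in Section 5. Section 6 deals with the order $1/2$ for general zero sets, and Section 7 shows that the hypotheses on the domain and on the zero set are both needed.

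Later work on the convergence condition and its relatives assumes the condition and derives convergence or rates from it; see [9, 13, 16] and, for growth conditions in Hilbert space, [4, 7, 8, 10]. The lower bounds of [11, Proposition 3] and [15] concern the worst case under such a condition. Ours hold for every admissible operator with the given zero set, and we know of no earlier bounds of this kind. The closest related results are the linear theorems of Ando [1] and of Bernau and Lacey [3] on contractive projections, which we shall use.

## 2. The convergence condition and affine zero sets

Throughout, $E$ is the real space $L^p(0,1)$, where $1<p<\infty$ and $p\neq2$, and $q=p/(p-1)$. We write $(x,f)=\int xf$ and $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$, so that the duality map is $Jx=\|x\|^{2-p}\varphi(x)$. The support of $x$ is the set $\{x\ne0\}$.

An operator $A\subset E\times E$ is accretive if $(y-y',\varphi(x-x'))\ge0$ for all $[x,y],[x',y']\in A$. It is $m$-accretive if, moreover, $I+A$ is onto. Its resolvents $R_\lambda=(I+\lambda A)^{-1}$ are then nonexpansive on $E$, and $F=A^{-1}0$ is closed and convex. We assume that $F\ne\emptyset$, denote the nearest point mapping onto $F$ by $P$, and put $d(x)=\|x-Px\|$. The *uniform convergence condition of order* $\gamma$ [11] requires, for each $C>0$, a constant $\Gamma>0$ such that
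$$(y,J(x-Px))\ge\Gamma d(x)^{2\gamma}\qquad\text{if }[x,y]\in A,\ \|x\|\le C,\ \|y\|\le C.\tag{2.1}$$

We need two elementary facts. First, by uniform convexity, for each $\delta>0$ there is $\kappa(\delta)>0$ such that
$$\|w\|\le\|x\|,\quad\|x-w\|\ge\delta\|x\|\quad\Longrightarrow\quad(x-w,\varphi(x))\ge\kappa(\delta)\|x\|^p.\tag{2.2}$$
Second, let a nonexpansive $T:E\to E$ fix $tu$ for all $t\geq 0$. Since $I-T$ is accretive, $(x-Tx,\varphi(x/t-u))\ge0$. Letting $t\to\infty$ gives
$$(x-Tx,\varphi(u))\le0\qquad\text{for all }x\in E.\tag{2.3}$$
Equality holds if $T$ fixes the whole line $\mathbb Ru$. Conversely, if $T0=0$, then (2.3) with $x=u$ and (2.2) imply $Tu=u$. Thus, *if the fixed point set $K$ of $T$ is a cone, both $K$ and $\varphi(K)$ are closed convex cones.*

Now let the zero set $F$ be a proper linear subspace. Then $\varphi(F)$ is a closed subspace of $L^q$, and hence the annihilator of a closed subspace $Z\subset E$. If $z$ is the point of $Z$ nearest to $x$, then $\varphi(x-z)$ annihilates $Z$, so $x-z\in F$. Also $\|u\|\le\|u+z\|$ for $u\in F$, $z\in Z$. Therefore $F$ is the range of a contractive linear projection $\Pi$ with kernel $Z$ (cf. Calvert [5]). By Ando's theorem [1], such a range has the form
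$$F=\{v_0g:\ g\in L^p(\Omega,\Sigma,|v_0|^p\,ds)\},$$
where $v_0\in F$, $\Omega$ is the support of $v_0$, and $\Sigma$ is a $\sigma$-algebra of measurable subsets of $\Omega$.

Let $\Omega_0$ be the largest set, up to null sets, with $L^p(\Omega_0)\subset F$. It belongs to $\Sigma$. Put $k=\dim\big(F/L^p(\Omega_0)\big)$ and
$$\theta(F)=\begin{cases}0,&k=0,\\ 1/(p+1),&0<k<\infty,\\ 1,&k=\infty.\end{cases}\tag{2.4}$$
Examples of the three cases are $\{0\}$, the constants, and the functions symmetric about $1/2$.

If $k<\infty$, then $\Omega\setminus\Omega_0$ consists of $k$ atoms $G_1,\dots,G_k$ of $\Sigma$, and
$$F=L^p(\Omega_0)\oplus\mathbb Rv_1\oplus\dots\oplus\mathbb Rv_k,\tag{2.5}$$
where $v_i$ is a unit vector with support $G_i$. If $k=\infty$, then $\Omega\setminus\Omega_0$ contains an infinite disjoint sequence of sets $G_i\in\Sigma$ of positive measure.

## 3. Nonexpansive mappings which fix a line

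In this section $T:E\to E$ is nonexpansive, $U=I-T$, and $c_p$ denotes positive constants depending only on $p$. We begin with a nonlinear version of the second-order expansion which shows that a linear contraction of $L^p$ fixing the constants also contracts the $L^2$ norm.

**LEMMA 1.** *Let $T$ fix each point of $\mathbb Rv$, and let $|h|$ be dominated by a multiple of $|v|$. Then, for all $x\in E$,*
$$(U(x+h)-Ux,\ |v|^{p-2}h)\ge0,$$
*where $|v|^{p-2}h$ is taken to be zero off the support of $v$.*

PROOF. Put $x_t=x+h/2+tv$. By accretivity and the equality case of (2.3),
$$(Ux_t-Ux,\ \varphi(tv+h/2)-\varphi(tv))\ge0,$$
$$(U(x+h)-Ux_t,\ \varphi(tv)-\varphi(tv-h/2))\ge0.$$
After division by $\frac12(p-1)t^{p-2}$, both second entries tend in $L^q$ to $|v|^{p-2}h$ as $t\to\infty$. Since $U(tv)=0$, we have $\|Ux_t\|\le2\|x+h/2\|$. We may therefore add the inequalities and pass to the limit. □

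Thus $U$ is accretive for two norms, which weigh functions of small support very differently. We use this to make $U$ triangular in the limit.

**PROPOSITION 1.** *Let $T$ fix each point of $\mathbb Rv$. Let $e_1,e_2,\dots$ be disjointly supported unit vectors such that $|e_i|=a_i|v|$ on the support of $e_i$, with constants $a_i$. If $0<2\varepsilon\le r$ and $(U(\varepsilon e_i),\varphi(e_i))\ge\beta>0$ for all $i$, then*
$$\sup_{\|x\|\le r}\|Ux\|\ge c_p\,\beta\,(r/\varepsilon)^{1/(p+1)}.$$

PROOF. Call the supremum $\eta$, and let $n$ be the integer part of $(r/2\varepsilon)^{p/(p+1)}$. We have $|v|^{p-2}e_i=w_i\varphi(e_i)$ with $w_i=a_i^{2-p}$. Since $\sum a_i^{-p}\le\|v\|^p$, the weights $w_i$ tend to $0$ or to $\infty$. Hence we can select $n$ of the vectors and relabel them $e_1,\dots,e_n$ so that all the ratios $w_{i+1}/w_i$ are as small as we please.

Define $b:\ell_p^n\to\ell_p^n$ by
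$$b_i(\xi)=\Big(U\Big(\sum_j\xi_je_j\Big),\varphi(e_i)\Big),$$
and let $\delta_i$ be the coordinate vectors. The mapping $b$ is $2$-Lipschitzian and accretive, $b(0)=0$, $b_i(\varepsilon\delta_i)\ge\beta$, and $\|b(\xi)\|\le\eta$ for $\|\xi\|\le r$. By Lemma 1,
$$\sum_jw_j\,(b_j(\xi)-b_j(\xi'))(\xi_j-\xi_j')\ge0.\tag{3.1}$$

Let the ratios tend to zero. The Arzelà–Ascoli theorem yields a limit mapping, again denoted by $b$, with all the properties listed before (3.1). Dividing (3.1) by $w_i$, we see that this limit satisfies
$$(b_i(\xi)-b_i(\xi'))(\xi_i-\xi_i')\ge0\qquad\text{if }\xi_j=\xi_j'\text{ for all }j<i.$$
If also $\xi_i=\xi_i'$, we apply this to $\xi\pm s\delta_i$ and let $s\downarrow0$ to get $b_i(\xi)=b_i(\xi')$. Consequently $b_i$ depends only on $\xi_1,\dots,\xi_i$.

Now put $\xi^0=0$,
$$\xi^m=\varepsilon\,(0,\dots,0,1,3,\dots,2m-1)\qquad(1\le m\le n),$$
and $\sigma_m=\sum_jb_j(\xi^m)$. Let $i=n-m+1$. By triangularity, $b_j(\xi^m)=0$ for $j<i$, $b_j(\xi^{m-1})=0$ for $j\le i$, and $b_i(\xi^m)\ge\beta$. As $\xi^m-\xi^{m-1}=\varepsilon(0,\dots,0,1,2,\dots,2)$, accretivity gives
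$$b_i(\xi^m)+2^{p-1}\big(\sigma_m-b_i(\xi^m)-\sigma_{m-1}\big)\ge0.$$
Hence $\sigma_m-\sigma_{m-1}\ge(1-2^{1-p})\beta$. Since $\|\xi^n\|\le2\varepsilon n^{1+1/p}\le r$, it follows that
$$\eta\ge\|b(\xi^n)\|\ge n^{-1/q}\sigma_n\ge(1-2^{1-p})\beta n^{1/p}.\qquad\square$$

**PROPOSITION 2.** *Let the proper subspace $F$ be the zero set of an $m$-accretive operator, and put $\theta=\theta(F)$. Let $T$ fix each point of $F$. If $0<2\varepsilon\le r$ and $d(Tx)\le\varepsilon/2$ whenever $\|x\|\le\varepsilon$, then*
$$\sup_{\|x\|\le r}\|x-Tx\|\ge c_p\,\varepsilon^{1-\theta}r^\theta.$$

PROOF. Call a unit vector $e$ *normal* if $\varphi(e)$ annihilates $F$. For such a vector,
$$(U(\varepsilon e),\varphi(e))\ge\varepsilon-d(T(\varepsilon e))\ge\varepsilon/2.\tag{3.2}$$
Normal vectors exist because $F\ne E$. This settles the case $k=0$.

If $0<k<\infty$, take infinitely many disjoint subsets of $G_1$ of positive measure, and divide each into two parts of equal measure for $|v_1|^p\,ds$. Normalize the function which equals $v_1$ on one part, $-v_1$ on the other, and zero elsewhere. The resulting vectors are normal by (2.5), and Proposition 1 applies with $v=v_1$ and $\beta=\varepsilon/2$.

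Let $k=\infty$. The restrictions of the elements of $F$ to $G_i$ form the space $F\cap L^p(G_i)$. By the maximality of $\Omega_0$ this is a proper closed subspace of $L^p(G_i)$, so there is a normal $e_i$ supported in $G_i$.

Let $n$ be the integer part of $(r/\varepsilon)^p$. Fix $i\le n$, and let $G'$ be the union of the other $G_j$, $j\le n$. Take $g\in L^p(G_i)$ and $g'\in L^p(G')$ dominated by multiples of $|v_0|$. Apply Lemma 1 with $v=v_0(1_{G_i}+t1_{G'})$, and let $t^{p-2}\to0$. We obtain
$$(U(x+g+g')-Ux,\ |v_0|^{p-2}g)\ge0.$$
Replacing $g$ by $\pm sg$ and letting $s\downarrow0$ shows that $U(x+g')=Ux$ on $G_i$. By density this holds for all $g'\in L^p(G')$.

Hence $x=\varepsilon(e_1+\dots+e_n)$ satisfies $Ux=U(\varepsilon e_i)$ on each $G_i$, $i\le n$. We have $\|x\|\le r$, and (3.2) gives $\|Ux\|\ge n^{1/p}\varepsilon/2\ge r/4$. □

## 4. The continuous case and the implicit scheme

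If $A^{-1}0$ is affine and meets the interior of $D(A)$, a translation puts us in the following situation. Let $S$ be the semigroup generated by $-A$.

**THEOREM 1.** *Let $A$ be $m$-accretive, let $F=A^{-1}0$ be a proper subspace of $E$, and let $0\in\operatorname{int}D(A)$. Put $\theta=\theta(F)$. If $A$ satisfies the uniform convergence condition of order $\gamma$, then*
$$\gamma\ge(1+\theta)/2.\tag{4.1}$$
*Whether or not $A$ satisfies such a condition, there is $c>0$ for which the following hold for all sufficiently small $\varepsilon>0$.*

(a) *There is $x$ with $\|x\|\le\varepsilon$ and $d(S(t)x)>\varepsilon/2$ for $0\le t\le c\varepsilon^{1-\theta}$.*

(b) *For any positive steps with $\lambda_1+\dots+\lambda_n\le c\varepsilon^{1-\theta}$, there is $x_0$ with $\|x_0\|\le\varepsilon$ and $d(R_{\lambda_n}\cdots R_{\lambda_1}x_0)>\varepsilon/2$.*

(c) *If $\theta>0$ and $\lambda>0$, then $\sup_{\|x\|\le\varepsilon}d(R_\lambda x)\ge c_\lambda\varepsilon^{1/\theta}$, with $c_\lambda>0$ independent of $\varepsilon$.*

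PROOF. In a space with uniformly convex dual, an accretive operator is locally bounded at the interior points of its domain [6]. Thus $A$ is defined and bounded by some $M$ on a ball $\|x\|\le r$. On this ball $\|x-R_\lambda x\|\le M\lambda$ and $\|x-S(t)x\|\le Mt$.

Choose $c>0$ with $2Mc<c_pr^\theta$, and put $t=c\varepsilon^{1-\theta}$. The mappings $S(t)R_t$ and $R_{\lambda_n}\cdots R_{\lambda_1}$ are nonexpansive on $E$, fix $F$, and move the points of the ball by at most $2Mt$. By Proposition 2, each sends some point of norm at most $\varepsilon$ to a point with $d>\varepsilon/2$. This proves (b). It also proves (a), because $R_t$ does not increase norms and $d$ does not increase along trajectories.

Applying (b) with the single step $t$, we get a pair $[x,y]\in A$ with
$$\varepsilon/2<d(x)\le\|x\|\le\varepsilon,\qquad\|y\|\le(2/c)\,\varepsilon^\theta.\tag{4.2}$$
Inserting it in (2.1) and letting $\varepsilon\to0$ gives (4.1). Finally, $R_\lambda(x+\lambda y)=x$ and $\|x+\lambda y\|\le(1+2\lambda/c)\varepsilon^\theta$. After a change of the variable $\varepsilon$, this is (c). □

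For comparison we record the upper bounds. Suppose that $x'=R_\lambda x\notin F$, and put $z=x'-Px'$ and $y=(x-x')/\lambda$. Since $(Px-Px',\varphi(z))\le0$,
$$d(x)\|z\|^{p-1}\ge(x-Px',\varphi(z))=\|z\|^p+\lambda(y,\varphi(z)).$$
If $[x',y]$ satisfies (2.1) with $2\gamma=1+\theta$, then
$$d(R_\lambda x)+\lambda\Gamma\,d(R_\lambda x)^\theta\le d(x).\tag{4.3}$$
In particular, $d(R_\lambda x)\le(d(x)/\lambda\Gamma)^{1/\theta}$ when $\theta>0$. Along trajectories outside $F$ one has $d'\le-\Gamma d^\theta$ [11, (3.5)]. Thus an operator of order $(1+\theta)/2$ shows that every exponent in Theorem 1 is sharp.

## 5. Extremal operators

**THEOREM 2.** *Let the proper subspace $F\subset E$ be the zero set of some $m$-accretive operator, and put $\theta=\theta(F)$. There are an $m$-accretive $A$ with $D(A)=E$ and $A^{-1}0=F$, and constants $C,\Gamma>0$, such that*
$$\|y\|\le Cd(x)^\theta,\qquad(y,J(x-Px))\ge\Gamma d(x)^{1+\theta}\qquad\text{for all }[x,y]\in A.$$

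Here and below $0^0=1$. We need two lemmas. The first disposes of the range condition by the familiar device of minimizing a generalized limit (cf. [14]).

**LEMMA 2.** *Let $F\neq\emptyset$ be closed and convex, let $0\le\theta<1$, and let $\omega$ be positive and continuous on $(0,\infty)$. Suppose that $A_0:E\to E$ is accretive, vanishes on $F$, and satisfies*
$$\|A_0x\|\le Cd(x)^\theta\quad(x\in E),\qquad(A_0x,\varphi(x-Px))\ge\omega(d(x))\quad(x\notin F).\tag{5.1}$$
*Then $A_0$ has an $m$-accretive extension with zero set $F$ which satisfies the same inequalities.*

PROOF. Let $A$ be a maximal accretive extension, and let $f\in E$. Put $x_1=0$, $z_n=x_n+A_0x_n-f$, and $x_{n+1}=x_n-z_n/n$. These sequences are bounded, since $f-A_0$ maps a large ball into itself. For a bounded real sequence $(\alpha_n)$, let $L\alpha_n$ be the limit of $(\log N)^{-1}\sum_{n\le N}\alpha_n/n$ along a fixed free ultrafilter.

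As $\varphi:E\to L^q$ is uniformly continuous on bounded sets, for each $x'$ we have
$$\|x_{n+1}-x'\|^p-\|x_n-x'\|^p=-\frac pn\big\{(z_n,\varphi(x_n-x'))+o(1)\big\}.$$
Hence $L(z_n,\varphi(x_n-x'))=0$, and accretivity yields
$$L\|x_n-x'\|^p\le L(f-x'-y',\varphi(x_n-x'))\qquad\text{for }[x',y']\in A.\tag{5.2}$$
The left side is a differentiable, convex and coercive function of $x'$. At a minimum point $x$ we have $L(g,\varphi(x_n-x))=0$ for all $g\in E$. So (5.2), applied to $[x,A_0x]$, gives $L\|x_n-x\|^p=0$. Now (5.2) becomes $(f-x-y',\varphi(x-x'))\ge0$, and $f-x\in Ax$ by maximality. Thus $A$ is $m$-accretive.

For $[x,y]\in A$ and $t>0$ we have $(y,\varphi(h))\ge(A_0(x-th),\varphi(h))$. Taking $h=-y$ and $h=x-Px$, and letting $t\downarrow0$, gives the two inequalities. The second shows that $A$ has no zeros outside $F$. □

Put $\psi_a(t)=\varphi(a+t)-\varphi(a)$. Let $\rho=1/2$ if $p>2$, and $\rho=2$ if $p<2$.

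**LEMMA 3.** *There is $K_p>0$ with the following property. If $a_j$ and $\nu_j$ are real, $a_{j+1}=\rho a_j$, and $\sigma_j=\nu_1+\dots+\nu_j$, then*
$$\sum_{j=1}^n\nu_j\,\psi_{a_j}(\sigma_j+K_p\nu_j)\ge0\qquad\text{for every }n.$$

PROOF. Define
$$W(a,\sigma)=\int_0^{|\sigma|}\psi_{|a|}(t)\,dt,\qquad w=\frac{\partial W}{\partial\sigma},\qquad D(a,\sigma)=W(a,\sigma)-W(\rho a,\sigma).$$
The function $W$ is convex in $\sigma$. For $a,t>0$, $\psi_a(t)$ is strictly increasing in $a$ if $p>2$ and strictly decreasing if $p<2$. Hence $D\ge0$, with strict inequality when $a\sigma\ne0$. Determine $\sigma^*$ by $\psi_a(\sigma^*)=w(a,\sigma)$, and put
$$\Delta(a,\sigma)=|\sigma^*-\sigma|\,|w(a,\sigma)-\psi_a(\sigma)|.$$

We claim that $\Delta\le K_pD$ for some $K_p$. If $a\sigma\ge0$, then $\Delta=0$. Both functions are even and homogeneous of degree $p$ in $(a,\sigma)$, so it remains to consider $a=-1$, $\sigma>0$. Here
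$$\sigma^*=1+\varphi^{-1}\big((1+\sigma)^{p-1}-2\big),\qquad w-\psi_{-1}(\sigma)=(1+\sigma)^{p-1}-\varphi(\sigma-1)-2.$$
As $\sigma\to0$, we have $\Delta=O(\sigma^2)$ and $D\sim\frac12(p-1)(1-\rho^{p-2})\sigma^2$. As $\sigma\to\infty$, the two factors of $\Delta$ are $O(1+\sigma^{2-p})$ and $O(1+\sigma^{p-2})$. Thus $\Delta=O(\sigma^{|p-2|})$, whereas $D$ is asymptotic to a positive multiple of $\sigma^{\max(1,p-1)}$. The continuous function $\Delta/D$ is therefore bounded, as claimed.

The quantity $\nu\{\psi_a(\sigma+K_p\nu)-w(a,\sigma)\}$ can be negative only if $\sigma+K_p\nu$ lies between $\sigma$ and $\sigma^*$. In that case it is at least $-\Delta/K_p\ge-D$. Using convexity, with $\sigma_0=0$, we get
$$\nu_j\psi_{a_j}(\sigma_j+K_p\nu_j)\ge\nu_jw(a_j,\sigma_j)-D(a_j,\sigma_j)\ge W(a_{j+1},\sigma_j)-W(a_j,\sigma_{j-1}).$$
The right sides add up to $W(a_{n+1},\sigma_n)\ge0$. □

PROOF OF THEOREM 2. The main case is that of the constants in $L^p(\mu)$, where $\mu$ is a probability measure and $\theta=1/(p+1)$. In Steps 1–3 we construct, for this case, an accretive $A_0$ satisfying (5.1) with $\omega(d)=\Gamma d^{p-1+\theta}$. The constants in these steps depend only on $p$.

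*Step 1. Threshold operators.* Fix an integer $m\geq 1$. List the numbers $2^{-m},2^{-m+1},\dots,2^m$ as $\tau_1,\dots,\tau_{2m+1}$, in such a way that $\tau_{j+1}=\tau_j/\rho$. Let $H(t)=\min(1,mt^+)$. Given $y\in L^p(\mu)$, define $n_j\ge0$ and $t_j\ge 0$ successively by
$$n_j=\tau_j^p\int H(y-t_j)\,d\mu,\qquad t_j=\tau_j(n_1+\dots+n_j+K_pn_j).$$
The integral is continuous and nonincreasing in $n_j$. Hence $n_j$ exists, is unique, and depends continuously on $y$. Put
$$B_m^+y=\sum_j\tau_jH(y-t_j),\qquad B_my=B_m^+y-B_m^+(-y).$$
Note that $B_m^+y$ is nonnegative and vanishes where $y\le0$.

For two functions $y,y'$ we have, pointwise,
$$\{H(y-t_j)-H(y'-t_j')\}\{\psi_a(y-y')-\psi_a(t_j-t_j')\}\ge0.$$
(Such comparisons are usual for completely accretive operators [2].) Put $\nu_j=n_j-n_j'$. Integration and Lemma 3 give
$$(B_m^+y-B_m^+y',\psi_a(y-y'))\ge\sum_j\tau_j^{1-p}\nu_j\psi_a(t_j-t_j')=\sum_j\nu_j\psi_{a/\tau_j}(\sigma_j+K_p\nu_j)\ge0.$$
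Since $\psi_{-a}(-t)=-\psi_a(t)$, it follows that
$$(B_my-B_my',\psi_a(y-y'))\ge0\qquad\text{for all real }a.\tag{5.3}$$

*Step 2. Estimates.* Let $N=\sum n_j$. If $0\le H_j\le1$ and $s>0$, then separating the terms with $\tau_j\le s$ gives $\sum\tau_jH_j\le2s+s^{1-p}\sum\tau_j^pH_j$. Hence $(\sum\tau_jH_j)^p\le3^p\sum\tau_j^pH_j$, and $\|B_m^+y\|\le3N^{1/p}$. On the other hand,
$$\|y^+\|^{p-1}\|B_m^+y\|\ge\int(y^+)^{p-1}B_m^+y\,d\mu\ge\sum_jn_j(t_j/\tau_j)^{p-1}\ge\sum_jn_j(n_1+\dots+n_j)^{p-1}\ge\frac{N^p}p.$$
Thus $N\le C\|y^+\|^{p/(p+1)}$, and consequently
$$\|B_m^+y\|\le C_1\|y^+\|^\theta,\qquad t_j\le C_1\tau_j\|y\|^{1-\theta}.\tag{5.4}$$

Suppose that $y_m\to y\ne0$ in norm and almost everywhere, as $m\to\infty$ along some sequence. At a point of convergence where $y>0$, choose a power $\tau$ of $2$ with $y/4<C_1\tau\|y\|^{1-\theta}\le y/2$. For large $m$ it is one of the $\tau_j$, and the corresponding factor $H(y_m-t_j)$ equals $1$ by (5.4). With $c_1=1/(4C_1)$ we obtain
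$$\liminf B_m^+y_m\ge c_1\|y\|^{\theta-1}y^+\qquad\text{almost everywhere}.\tag{5.5}$$

*Step 3. Centering.* Let $x$ be nonconstant, $z=x-Px$ and $d=\|z\|$. Then $\int\varphi(z)\,d\mu=0$. For $\Lambda>1$, (5.4), (5.5) and Fatou's lemma give
$$\int B_m^+(z-\Lambda d)\,d\mu\le C_1d^\theta,\qquad\liminf_m\int B_m^+(\Lambda d-z)\,d\mu\ge c_1(\Lambda+1)^{\theta-1}(\Lambda-1)d^\theta.$$
Fix $\Lambda$ so that the second coefficient exceeds $C_1$. For large $m$, the continuous function $a\mapsto\int B_m(z-a)\,d\mu$ is negative at $\Lambda d$ and, by symmetry, positive at $-\Lambda d$. Choose a zero $a_m$ between these points, and put $A_mx=B_m(z-a_m)$. For constant $x$ put $A_mx=0$.

In either case $A_mx=B_my$, where $x-y$ is constant and $B_my$ has mean zero. Given $x$ and $x'$, write $x-x'=a+y-y'$. For large $m$, (5.3) shows that
$$(A_mx-A_mx',\varphi(x-x'))=(B_my-B_my',\psi_a(y-y'))\ge0.$$
Also $\|A_mx\|\le Cd(x)^\theta$ by (5.4). Let $A_0x$ be the weak limit of $A_mx$ along a fixed free ultrafilter. Then $A_0$ is accretive and satisfies the same upper bound.

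For nonconstant $x$,
$$(A_mx,\varphi(z))=\int B_m(z-a_m)\,\{\varphi(z)-\varphi(a_m)\}\,d\mu,$$
and the integrand is nonnegative. Along any subsequence with $a_m\to a$, (5.5) and Fatou's lemma show that the lower limit is at least
$$c_1\|z-a\|^{\theta-1}\int(z-a)\{\varphi(z)-\varphi(a)\}\,d\mu.$$
The last integral is at least $d^p-|a|^{p-1}d+|a|^p\ge d^p/q$, by Young's inequality. Since $\|z-a\|\le(\Lambda+1)d$, we conclude that $(A_0x,\varphi(z))\ge\Gamma d^{p-1+\theta}$.

*Step 4. General subspaces.* For $0\le\theta<1$, the mapping $N_\theta x=\|x\|^{\theta-1}x$, $N_\theta0=0$, is accretive. Indeed, if $\|x\|\ge\|x'\|>0$, then
$$N_\theta x-N_\theta x'=\|x\|^{\theta-1}(x-x')-(\|x'\|^{\theta-1}-\|x\|^{\theta-1})x',$$
and the last term has norm at most $\|x\|^{\theta-1}\|x-x'\|$.

Let $k<\infty$ and $\theta=\theta(F)$. Decompose $E$ over the sets $\Omega_0$, $G_1,\dots,G_k$ and $(0,1)\setminus\Omega$. On the first summand use the zero operator, and on the last use $N_\theta$. On $L^p(G_i)$ use the operator of Step 3 for $d\mu=|v_i|^p\,ds$, transferred by the isometry $g\mapsto v_ig$. The direct sum is accretive. By (2.5), $P$ acts separately on these finitely many summands. Hence (5.1) holds with $\omega(d)=\Gamma d^{p-1+\theta}$, and Lemma 2 provides $A$.

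If $k=\infty$, take $A=I-\Pi$. With $z=x-Px$ we have $Ax=z-\Pi z$, $\|\Pi z\|\le\|z\|$ and $\|z-\Pi z\|\ge\|z\|$. Thus $\|Ax\|\le2d(x)$, and (2.2) gives the other inequality. □

## 6. The order 1/2 for general zero sets

By an *order interval* we mean a nonempty set $\{x\in E:a\le x\le b\}$, where $a$ and $b$ are measurable functions with values in $[-\infty,\infty]$.

**THEOREM 3.** *A nonempty set $F\subset E$ is an order interval if and only if it is the zero set of an $m$-accretive operator $A$ with $F\subset\operatorname{int}D(A)$ which satisfies the uniform convergence condition of order $1/2$.*

Call a closed convex cone $K$ *absorbing* if some nonexpansive $T:E\to E$ fixes each point of $K$, maps $\{x:\operatorname{dist}(x,K)<1\}$ into $K$, and satisfies $\sup_x\|x-Tx\|<\infty$.

**LEMMA 4.** *If an absorbing cone $K$ contains $\pm v$, it contains every element of $E$ supported in the support of $v$.*

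PROOF. After multiplication by a function of modulus one we may assume that $v\ge0$. Small positive multiples of a fixed point of $T$ are fixed, and so lie in $K$. Hence $K$ is the fixed point set of $T$, and $\varphi(K)$ is a closed convex cone by Section 2.

We first adapt an argument of [3, Lemma 2.3] to cones. For $u\in K$ and $t>0$, the cone $K$ contains
$$\varphi^{-1}\Big(\frac{\varphi(v+tu)+\varphi(-v)}t\Big)\qquad\text{and}\qquad\frac{\varphi^{-1}(\varphi(v)+t\varphi(u))-v}t.$$
Let $t\downarrow0$ in the first expression if $p>2$, and in the second if $p<2$. By dominated convergence $v^{1-\alpha}|u|^\alpha\operatorname{sgn}u\in K$, where $\alpha=\min(p-1,q-1)<1$. Iterating and passing to the limit, we get $v\operatorname{sgn}u\in K$. Applying this to $u-cv$ and adding $v$ shows that
$$v1_{\{u>cv\}}\in K\qquad\text{for all but countably many }c.\tag{6.1}$$
In particular, the sets $G$ with $v1_G\in K$ are closed under finite unions.

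Since $-K$ is also absorbing, it suffices to prove that $v1_H\in K$ for every measurable subset $H$ of the support of $v$. If this fails, then for some $H$ and some $\delta>0$,
$$\operatorname{dist}(v1_H,K)>3\delta\|v1_H\|.\tag{6.2}$$
We claim that every finite partition of $H$ into sets of positive measure has a member $G$ with $\operatorname{dist}(v1_G,K)\ge\delta\|v1_G\|$. Otherwise, for each member take $u\in K$ with $\|u-v1_G\|<\delta\|v1_G\|$. By (6.1) with $1/3<c<2/3$, there is $G'$ with $v1_{G'}\in K$ and $\|v1_{G\triangle G'}\|\le3\delta\|v1_G\|$. Summing $p$-th powers, we see that the union of the sets $G'$ contradicts (6.2).

Take the partition so fine that (6.2) survives the removal of any one member from $H$. Remove a member given by the claim, and repeat. This produces disjointly supported unit vectors $e_i$ of the form $v1_G/\|v1_G\|$ with $\operatorname{dist}(e_i,K)\ge\delta$. Since $T(e_i/2)\in K$, (2.2) shows that Proposition 1 applies with $\varepsilon=1/2$ and $\beta=\kappa(\delta)/2$. Letting $r\to\infty$ contradicts the boundedness of $I-T$. □

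PROOF OF THEOREM 3. If $F$ is an order interval, then $P$ is truncation. Put $Vx=N_0(x-Px)$, $z=x-Px$ and $z'=x'-Px'$. At points where $Px>Px'$ we have $z\ge0\ge z'$, and symmetrically where $Px<Px'$. Therefore
$$(Vx-Vx',\varphi(x-x'))\ge(N_0z-N_0z',\varphi(z-z'))\ge0.$$
Lemma 2, with $\theta=0$ and $\omega(d)=d^{p-1}$, gives an operator of order $1/2$.

Conversely, let $A$ be as in the theorem. Let $z\in F$, and let $K$ be the closed cone generated by $F-z$. On a ball about $z$ the operator is bounded by some $M$, and (4.3) with $\theta=0$ shows that $R_\lambda x\in F$ if $d(x)\le\lambda\Gamma$. Consider
$$T_\varepsilon x=\varepsilon^{-1}\{R_{\varepsilon/\Gamma}(z+\varepsilon x)-z\}.$$
For fixed $x$ and small $\varepsilon$ we have $\|x-T_\varepsilon x\|\le M/\Gamma$. Moreover, for small $\varepsilon$, $T_\varepsilon x\in K$ if $\operatorname{dist}(x,K)<1$, and $T_\varepsilon x=x$ if $x$ is a positive multiple of a point of $F-z$. The pointwise weak limit $T$ of $T_\varepsilon$ along an ultrafilter, as $\varepsilon\to0$, shows that $K$ is absorbing. For $v\in K$, the mappings $x\mapsto T(x+nv)-nv$, $n\to\infty$, show in the same way that $K_v=\operatorname{cl}(K+\mathbb Rv)$ is absorbing.

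Let $u\in K$ and $x=u1_G$, with $G$ measurable. Let $v$ be the point of $K$ nearest to $x$. The functional $f=\varphi(x-v)$ is nonpositive on $K$ and vanishes at $v$, so it is nonpositive on $K_v$. By Lemma 4, $f=0$ on the support of $v$. Hence $x-v=u1_{G\cap\{v=0\}}$, and $\|x-v\|^p=(u,f)\le0$. Thus $u1_G\in K$.

Now let $z_0,z_1\in F$ and $x=z_01_G+z_1(1-1_G)$. Applying the last conclusion at $z=Px$ gives $x-z\in K$. But $\varphi(x-z)$ is nonpositive on $K$, so $x=z\in F$.

It follows that $F$ is a lattice. Being closed and convex, it also contains every function lying between two of its elements. Choose sequences in $F$ with $a_n\downarrow a=\operatorname{ess\,inf}F$, $b_n\uparrow b=\operatorname{ess\,sup}F$ and $a_1\le b_1$. Every $x\in E$ between $a$ and $b$ is the limit of $(x\vee a_n)\wedge b_n\in F$. Hence $F$ is an order interval. □

## 7. Extensions and refinements

Some assumption on the domain is necessary in Theorem 1. In the notation of Section 2, the operator $F\times Z$ is $m$-accretive and satisfies (2.1) for every $\gamma$, because its domain is $F$. An interior point assumption is also the one proposed in [11, Section 5] to make the explicit scheme well defined.

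The assumption that the zero set is affine cannot be omitted either. Our last example shows this, and also that $1/2$ cannot be replaced by any larger order in Theorem 3.

**PROPOSITION 3.** *Let $F$ consist of the constants in $[-1,1]$. For each $\gamma>1/2$ there is an everywhere defined $m$-accretive operator with bounded range and zero set $F$ which satisfies the uniform convergence condition of order $\gamma$.*

PROOF. Put $\beta=2\gamma-1$, and let $s$ run through $1/2,1/4,\dots$. Let $H_sx$ equal $1$ where $x>t$, $0$ where $x<t$, and a constant in $[0,1]$ where $x=t$, with $t$ and the constant chosen so that $\int H_sx=s$. Pointwise,
$$(H_sx-H_sx')\{\varphi(x-x')-\varphi(t-t')\}\ge0.$$
Hence $H_s-s$ is accretive. It vanishes on constants, and $\|H_sx-s\|\le2s^{1/p}$. Let $V$ be the mapping in the proof of Theorem 3 for the order interval $\{|x|\le1\}$, and put
$$Bx=\sum_ss^{(\beta-1)/p}(H_sx-s),\qquad A_0x=Bx-B(-x)+Vx.$$
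Then $A_0$ has bounded range. Every summand is accretive and vanishes on $F$, and so has a nonnegative pairing with $\varphi(z)$, where $z=x-Px$.

Let $d=\|z\|>0$, and let $\bar x$ be the truncation of $x$ to $[-1,1]$. If $\|x-\bar x\|\ge d/2$, then $(Vx,\varphi(z))\ge(d/2)^{p-1}$. Otherwise we may assume by symmetry that $\|(\bar x-Px)^+\|\ge d/4$. Then $Px<1$, and therefore $\int\varphi(z)\le0$.

Let $g$ be the nonincreasing rearrangement of $z^+$. We have $g(s)\le ds^{-1/p}$ and $(H_sx-s,\varphi(z))\ge sg(s)^{p-1}$. Consequently
$$(Bx,\varphi(z))\ge d^{-1}\sum_ss^{\beta/p}\,s\,g(s)^p.$$
Since $(\bar x-Px)^+\le\min(z^+,2)$, we also have $\sum_ss\min(g(s),2)^p\ge(d/4)^p$. The terms with $s<2^{-p-2}(d/4)^p$ contribute at most $\frac12(d/4)^p$ to this sum. The remaining terms give $(Bx,\varphi(z))\ge cd^{p-1+\beta}$. Lemma 2 now applies with $\theta=0$ and $\omega(d)=cd^{p-1}\min(1,d^\beta)$. □

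Thus a point admits the order $1/2$, a segment of constants admits every larger order but not $1/2$, and the whole line admits exactly the orders $\gamma\ge(p+2)/(2p+2)$.

Finally, the initial points in Theorem 1 depend on $\varepsilon$. The theorem limits estimates which hold throughout a neighborhood of a zero, as those of [11] do. It makes no assertion about the eventual behavior of an individual trajectory.
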